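# The Critical Stepsize for Ergodicity of Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant stepsize stochastic gradient descent on smooth, strongly convex losses is a contraction, however large the noise. We determine what replaces this fact for stochastic mirror descent, with losses that are $L$-smooth and $\mu$-strongly convex relative to the mirror map. For a 1-strongly convex, $M$-self-concordant mirror map and gradient noise of size $\sigma$, there is a critical stepsize
$$\eta_\star=\frac{\mu^{3/2}}{L^{1/2}M^2\sigma^2}.$$
Below a constant multiple of $\eta_\star$, and within the usual range $\eta\le 1/(2L)$, the algorithm contracts a Wasserstein divergence at the Euclidean rate, up to a constant and in every dimension. Above another constant multiple, a problem with two losses on $\mathbb R^4$ can have three invariant distributions. We also prove a rigidity theorem. In dimension at least two, the only smooth mirror maps for which relative smoothness and relative strong convexity force uniqueness of the invariant distribution are the quadratic ones.

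## 1. Introduction

A recursive stochastic algorithm with a constant stepsize is a Markov chain. Its asymptotic bias, the fluctuations of its averages, and the right moment to reduce its stepsize are all described through an invariant distribution. This presupposes that the invariant distribution is unique and attracts every starting point.

Gupta and Haskell [1] derive both properties from contraction in a Wasserstein divergence. They verify contraction for a range of Euclidean algorithms. Their second open problem asks for an extension, through time-varying divergences, to several further families, including mirror descent. This paper treats the mirror descent part of that problem.

The difficulty is geometric. A mirror step shrinks small perturbations in the norm given by the Hessian of the mirror map at the current point. The step also moves that point, and so changes the norm. Under persistent noise these changes never stop. We find, up to absolute constants, the stepsize at which they can overcome strong convexity.

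### 1.1 Prior Work

The Markov chain theory of constant stepsize stochastic gradient descent (SGD) is developed in [2, 3]. It has been extended to momentum methods [4, 5] and to flat minima [6]. These works concern Euclidean updates.

The natural assumptions for mirror descent are relative smoothness and relative strong convexity [7, 8]. Under them, the stochastic iterates approach a neighborhood of the minimizer [9, 10]. Such one-trajectory estimates do not decide whether the chain forgets its starting point.

Results on forgetting have used additional structure. In continuous time, nondegenerate noise gives a unique invariant measure [11]. The Wasserstein analyses of mirror Langevin algorithms assume either that the Hessians of the loss and the mirror map nearly commute [12], or that the drift is strongly monotone in Euclidean dual coordinates [13]. Neither condition follows from the relative assumptions. It is known that a mirror step can expand distances [14], and a related failure occurs for heat flow on non-Euclidean normed spaces [15]. Expansion of one distance, however, leaves open contraction of another.

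Several of our tools have precedents. Passing from a weighted derivative bound to a contracting path metric goes back to Steinsaltz [16]. Energies that combine a Bregman divergence with the loss at an averaged iterate appear in accelerated mirror descent [17]. Lemma 5.1 collects standard estimates for self-concordant functions (see [18]). The last step of Lemma 6.1 is an argument from stochastic persistence theory [19].

### 1.2 Contributions

1. We prove contraction in a Wasserstein divergence for $\eta\le\min\{1/(2L),c\eta_\star\}$ (Theorem 3.1). The noise may be discrete and degenerate, and the Hessians need not commute.
2. We prove that $\eta_\star$ has the correct dependence on all four parameters (Theorem 3.2). Beyond it, uniqueness itself can fail, so the restriction is not an artifact of our divergence.
3. We prove that uniqueness fails on some problem for every smooth nonquadratic mirror map in dimension at least two, at every stepsize (Theorem 3.3).

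### 1.3 Outline of the Paper

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples. Section 5 constructs the contracting divergence. Section 6 constructs chains with several invariant distributions. Section 7 lists open problems.

### 1.4 Notation

The Euclidean norm and its operator norm are both written $|\cdot|$. The symbols $\preceq$ and $\prec$ refer to the order on symmetric matrices. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change from line to line.

## 2. Problem Formulation

### 2.1 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be open and convex. A *mirror map* is a function $h\in C^3(\mathcal X)$ such that $G(x):=\nabla^2h(x)\succ0$ and $\mathcal Y:=\nabla h(\mathcal X)$ is convex. We identify $x$ with its dual coordinate $y=\nabla h(x)$. Define
$$\|v\|_x^2=\langle v,G(x)v\rangle,\qquad \|\delta\|_{x,*}^2=\langle\delta,G(x)^{-1}\delta\rangle,$$
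$$D(x',x)=h(x')-h(x)-\langle y,x'-x\rangle,\qquad S(x,x')=D(x,x')+D(x',x)=\langle y-y',x-x'\rangle .$$
The objective is $f=\frac1N\sum_{i=1}^Nf_i$, and $f^*=\inf f$.

**Assumption 2.1.** Each $f_i$ is $C^2$ and satisfies $\mu G\preceq\nabla^2f_i\preceq LG$, where $0<\mu\le L$.

**Assumption 2.2.** There are a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and constants $M,\sigma>0$ such that the following hold for all $x,u,v,i$.

(i) (Strong convexity) $\|v\|\le\|v\|_x$, and $\mathcal Y=\mathbb R^d$.

(ii) (Self-concordance) $|\nabla^3h(x)[u,v,v]|\le M\|u\|_x\|v\|_x^2$.

(iii) (Bounded noise) $\|\nabla f_i(x)-\nabla f(x)\|_*\le\sigma$.

### 2.2 Wasserstein Divergence

A *divergence* in the sense of [1] is a symmetric, lower semicontinuous function $V\ge0$ that vanishes exactly on the diagonal and satisfies an inf-compactness condition. Any continuous metric with compact closed balls qualifies. The associated Wasserstein divergence is
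$$W_V(\pi,\pi')=\inf\{\mathbb E\,V(X,X'):X\sim\pi,\ X'\sim\pi'\}.$$

### 2.3 Iteration of Random Operators

Let $I_0,I_1,\dots$ be independent and uniform on $\{1,\dots,N\}$. Stochastic mirror descent is the recursion $x_{k+1}=\hat T_k(x_k)$ defined by
$$\nabla h(x_{k+1})=\nabla h(x_k)-\eta\nabla f_{I_k}(x_k).\tag{2.1}$$
We write $\mathfrak Q$ for its transition kernel. In dual coordinates, the step with index $i$ has Jacobian
$$J_i(x)=I-\eta\nabla^2f_i(x)\,G(x)^{-1}.\tag{2.2}$$
If $\eta\le1/L$, then $J_i(x)$ contracts $\|\cdot\|_{x,*}$ by the factor $1-\eta\mu$.

## 3. Main Results

### 3.1 Contraction Below the Critical Stepsize

**Theorem 3.1.** [Proof in Subsection 5.3] There are absolute constants $c,C>0$ with the following property. Suppose Assumptions 2.1 and 2.2 hold and
$$0<\eta\le\min\{1/(2L),\ c\,\eta_\star\}.$$
Then there is a continuous metric $V$ on $\mathcal X$ with compact closed balls such that:

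(i) For all $x,x'$,
$$\|x-x'\|\le V(x,x')\le2\sqrt{S(x,x')}\,\exp\Big(\frac{CM^2}{\mu}\big(\max\{f(x),f(x')\}-f^*\big)\Big).$$

(ii) For all $x,x'$,
$$\mathbb E\,V(\hat T_kx,\hat T_kx')\le e^{-\eta\mu/16}\,V(x,x').$$

(iii) The chain has exactly one invariant distribution $\vartheta$. For every $x$ and $k$,
$$W_V(\delta_x\mathfrak Q^k,\vartheta)\le e^{-\eta\mu k/16}\,W_V(\delta_x,\vartheta)<\infty .$$

The following heuristic explains the exponent. Take $L=M=1$, put $\theta=\eta\sigma^2$, and let each iteration last time $\eta$. Measure perturbations in the Hessian norm of a point that trails the iterate by time $t$. The trailing distance is about $\sqrt{\theta t}$. The mismatch between the two norms costs only the square of this distance per unit time, while moving the norm costs $\sqrt{\theta t}/t$. The best choice of $t$ gives a total cost of $\theta^{2/3}$, which must be smaller than $\mu$.

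### 3.2 Nonuniqueness Above the Critical Stepsize

**Theorem 3.2.** [Proof in Subsection 6.3] There is an absolute constant $C$ with the following property. Let $\mu,L,M,\sigma,\eta>0$ satisfy
$$L/\mu\ge C,\qquad C\eta_\star\le\eta\le1/L .$$
Then there are a $C^\infty$ mirror map on $\mathbb R^4$ and two $C^\infty$ losses that satisfy Assumptions 2.1 and 2.2 with these parameters, and for which (2.1) has three mutually singular, compactly supported invariant distributions.

### 3.3 Rigidity

**Theorem 3.3.** [Proof in Subsection 6.2] Let $h$ be a $C^\infty$ mirror map, and fix $L>0$ and $\eta\in(0,1/L]$.

(i) Suppose $d=1$ or $h$ is quadratic. Whenever Assumption 2.1 holds and (2.1) is well defined, there is at most one invariant distribution.

(ii) In every other case, there are $\mu>0$ and two $C^\infty$ losses satisfying Assumption 2.1 for which (2.1) is well defined and has three mutually singular invariant distributions. These can be placed in any neighborhood of any point where $\nabla^3h\ne0$.

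**Remark 3.4.** Distinct invariant distributions $\vartheta,\vartheta'$ satisfy $W_V(\vartheta\mathfrak Q^k,\vartheta'\mathfrak Q^k)=W_V(\vartheta,\vartheta')>0$ for every divergence $V$. In the examples of Theorems 3.2 and 3.3(ii), the two laws therefore cannot merge in any divergence. Nor can they merge in a time-varying family that is bounded below by a fixed divergence.

## 4. Examples in Optimization

**Euclidean SGD.** For quadratic $h$, the constant $M$ may be taken arbitrarily small. The restriction involving $\eta_\star$ then disappears.

**Logarithmic barrier.** Take $h(x)=-\sum_j\log x_j$ on the open simplex, viewed inside its affine hull. Assumptions 2.2(i) and (ii) hold with the $\ell_1$ norm and $M=2$. Consider the regularized portfolio losses
$$f_i(x)=-\log\langle a_i,x\rangle+\mu h(x),\qquad a_i\in[1,R]^d,\quad\mu\le1 .$$
Here $L=1+\mu$ and $\sigma=R$. The chain contracts geometrically for $\eta\le c\mu^{3/2}/R^2$, independently of $d$ and $N$.

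**Quartic kernel.** The function $h(x)=\frac12|x|^2+\frac14|x|^4$ satisfies Assumptions 2.2(i) and (ii) with the Euclidean norm and $M=3$.

**Entropy.** The entropy is not globally self-concordant, so Theorem 3.1 does not cover it. Theorem 3.3(ii) does. Exponentiated gradient on three or more coordinates can thus have several invariant distributions, even with relatively strongly convex losses.

## 5. Construction of the Divergence

Replace $(h,\|\cdot\|,f_i,\eta)$ by $(M^2h,M\|\cdot\|,M^2f_i/L,\eta L)$. This leaves the iterates, $\eta\mu$ and $\eta/\eta_\star$ unchanged. It turns $(M,L,\mu,\sigma)$ into $(1,1,\mu/L,M\sigma/L)$. In this section we may therefore assume
$$M=L=1,\qquad\eta\le\tfrac12,\qquad\theta:=\eta\sigma^2\le c\mu^{3/2}\le\tfrac1{256}.$$

### 5.1 Properties of the Hessian Geometry

Let $\rho(x,x')$ be the infimum of $\int\|\dot x_\tau\|_{x_\tau}d\tau$ over piecewise $C^1$ paths from $x$ to $x'$.

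**Lemma 5.1.** Write $\rho=\rho(x,x')$, $S=S(x,x')$ and $D=D(x',x)$.

(i) We have $e^{-\rho}G(x)\preceq G(x')\preceq e^\rho G(x)$, $\ \|x-x'\|\le\rho\le\sqrt S$, and $\|x-x'\|^2\le2D$. Closed $\rho$-balls are compact.

(ii) $\|y'-y\|_{x,*}\le\sqrt S+S$.

(iii) $\min\{\rho,1\}^2\le18D$. If $\rho>1$, then $\rho\le37D$.

(iv) If $\rho\le\frac12$, then $\|x'-x\|_z\le2\rho$ for every $z$ on the segment $[x,x']$.

**Proof.** (i) Along a path, $|\frac d{d\tau}\log\langle v,Gv\rangle|\le\|\dot x_\tau\|_{x_\tau}$. This gives the Hessian comparison. Since $\|\dot y_\tau\|_{x_\tau,*}=\|\dot x_\tau\|_{x_\tau}$, it also shows that $\rho$-balls are bounded in $\mathcal Y=\mathbb R^d$, which gives compactness. Put $R(\tau)=\|x'-x\|_{x+\tau(x'-x)}$. The remaining claims follow from Assumption 2.2(i) and
$$\rho\le\int_0^1R,\qquad S=\int_0^1R^2,\qquad D=\int_0^1(1-\tau)R^2 .$$

For the other parts assume $x\ne x'$. Self-concordance gives $|(1/R)'|\le\frac12$.

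(ii) The same derivative bound holds for the local dual norm of $y'-y$ along the dual segment $[y,y']$. The square of that norm also integrates to $S$. If its initial value is $r$, then
$$S\ge\int_0^1\frac{r^2}{(1+\tau r/2)^2}\,d\tau=\frac{r^2}{1+r/2},$$
and (ii) follows.

(iii) With $r=R(0)$ we have $D\ge\frac12r^2/(1+r/2)^2$. If $r\le1$, then $R\le2r$, so $\rho^2\le4r^2\le18D$. If $r>1$, then $D\ge2/9$. This proves the first claim.

Let $\tau_0$ be the first $\tau$ with $(1-\tau)R(\tau)\le1$. Before $\tau_0$ we have $R\le(1-\tau)R^2$. After $\tau_0$ we have $R\le2/(1-\tau_0)$. Hence $\rho\le D+2$. If $\rho>1$, then $D\ge1/18$, so $\rho\le37D$.

(iv) Applying (i) along nearly shortest paths gives $R(0)\le\rho e^{\rho/2}$. Hence $R\le R(0)/(1-R(0)/2)\le2\rho$. ∎

### 5.2 A Time-Varying Norm

We lift the chain by adding a moving average $w$ of the iterates:
$$w^+=(1-\lambda)w+\lambda x,\qquad\lambda=\eta\sqrt\mu .$$
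This variable belongs to the analysis only. For a dual perturbation $\delta\ne0$, define
$$\ell(x,w,\delta)=\inf_{z\in\mathcal X}\Big\{\log\|\delta\|_{z,*}+\min\{\rho(z,w),\tfrac15\}+270\,D(z,x)\Big\},\tag{5.1}$$
$$\Psi(x,w)=D(w,x)+\frac{1-\lambda}{\sqrt\mu}\,\big(f(w)-f^*\big)+8\big(f(x)-f^*\big).\tag{5.2}$$
The point $z$ at which $\delta$ is measured is attracted to $w$ but kept near $x$. The energy $\Psi$ will pay for the distance between $w$ and $x$.

**Lemma 5.2.** The infimum in (5.1) is attained. Every minimizer $z$ satisfies $\rho(z,x)\le\frac1{10}$ and $D(z,x)\le D(w,x)$.

**Proof.** The first two terms in (5.1) are Lipschitz in $z$ with respect to $\rho$, with constants $\frac12$ and $1$. So any $z$ that does at least as well as $x$ satisfies
$$270\,D(z,x)\le\tfrac32\rho(z,x).$$
By Lemma 5.1(iii), this forces $\rho(z,x)\le\frac1{10}$ and $D(z,x)\le\frac1{1800}$. Compactness now gives a minimizer $z$.

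If $\rho(z,w)\le\frac25$, the first two terms sum to at least $\log\|\delta\|_{w,*}$. Comparing $z$ with $w$ then gives $D(z,x)\le D(w,x)$. Otherwise $\rho(w,x)>\frac3{10}$, and $D(w,x)\ge\frac1{200}>D(z,x)$. ∎

Now fix $(x,w,\delta)$ and draw a uniform index $i$. Put
$$p=\eta\nabla f(x),\qquad\xi=\nabla f_i(x)-\nabla f(x),\qquad\delta^+=J_i(x)\delta .$$
Let $\tilde x$ and $x^+$ have dual coordinates $y-p$ and $y-p-\eta\xi$. Thus $\tilde x$ is the noiseless step and $x^+$ is the actual step. Write
$$D=D(w,x),\qquad s=S(x,\tilde x),$$
and let $\ell^+$ and $\Psi^+$ be the values at $(x^+,w^+,\delta^+)$.

**Lemma 5.3.** There are centered random variables $Z_1,Z_2$ with $|Z_1|+|Z_2|\le C\sigma(\eta\sqrt D+\sqrt s)$ such that
$$\ell^+-\ell\le-\frac{\eta\mu}8+C\Big(\eta D+\frac s\eta+\eta\theta\Big)+Z_1,\tag{5.3}$$
$$\Psi^+-\Psi\le-\sqrt\mu\,\eta D-\frac s\eta+C\eta\theta+Z_2.\tag{5.4}$$

**Proof.** We have $\|\tilde x-x^+\|^2\le S(\tilde x,x^+)\le\eta\sigma\|\tilde x-x^+\|$, so $S(\tilde x,x^+)\le\eta^2\sigma^2=\eta\theta$. The three-point identity gives
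$$D(x,x^+)=D(x,\tilde x)+D(\tilde x,x^+)+\eta\langle\xi,x-\tilde x\rangle\le2s+2\eta\theta .$$
Applying the identity again, for every $u\in\mathcal X$,
$$D(u,x^+)\le D(u,x)+\langle p+\eta\xi,u-x\rangle+2s+2\eta\theta .\tag{5.5}$$

*Proof of (5.3).* Let $z$ be a minimizer for $\ell$. We use the same $z$ to bound $\ell^+$, and estimate the change in each term of (5.1).

For the first term, choose linear coordinates in which $G(x)=I$. Write $G(z)^{-1}=I+E$. Lemmas 5.1 and 5.2 give $|E|\le2\rho(z,x)\le\frac15$ and $|E|^2\le72D$. Put $H=\nabla^2f_i(x)$ and $m=\langle\delta,H\delta\rangle$. Then $m\ge|H\delta|^2$ and $m\ge\mu|\delta|^2$. Hence
$$\|\delta^+\|_{z,*}^2-\|\delta\|_{z,*}^2\le-2\eta m+2\eta|E|\sqrt m\,|\delta|+\tfrac65\eta^2m\le-\eta m+4\eta|E|^2|\delta|^2 .$$
So the first term changes by at most $-\eta\mu/4+C\eta D$.

The second term cannot increase if $\rho(z,w)\ge\frac15$. Otherwise $\rho(w,x)\le\frac3{10}$. By Lemma 5.1(iii) and (iv), the increase is then at most
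$$\rho(w,w^+)\le2\lambda\rho(w,x)\le9\eta\sqrt{\mu D}\le\eta\mu/8+C\eta D .$$

For the third term, apply (5.5) with $u=z$. By Lemma 5.1(ii)–(iv),
$$\langle p,z-x\rangle\le2(\sqrt s+s)\rho(z,x)\le C(\sqrt{sD}+s)\le C(\eta D+s/\eta).$$
Take $Z_1=270\,\eta\langle\xi,z-x\rangle$, and note that $\|z-x\|\le\sqrt{2D}$. This proves (5.3).

*Proof of (5.4).* Convexity gives
$$D(w^+,x)\le(1-\lambda)D,\qquad f(w^+)-f(w)\le\lambda\big(f(x)-f(w)\big),$$
$$\langle p,w^+-x\rangle\le\eta(1-\lambda)\big(f(w)-f(x)\big).$$
Apply (5.5) with $u=w^+$. Since $\lambda/\sqrt\mu=\eta$, the function values cancel. The first two terms of $\Psi$ therefore change by at most
$$-\lambda D+2s+2\eta\theta+\eta(1-\lambda)\langle\xi,w-x\rangle .\tag{5.6}$$

For the last term of $\Psi$, relative smoothness gives
$$f(x^+)-f(x)\le\eta^{-1}\langle p,x^+-x\rangle+D(x^+,x).$$
We also have
$$\langle p,\tilde x-x\rangle=-s,\qquad D(x^+,x)=D(x^+,\tilde x)+D(\tilde x,x)-\langle p,x^+-\tilde x\rangle .$$
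Since $\eta\le\frac12$, it follows that
$$f(x^+)-f(x)\le-\frac s{2\eta}+\eta\theta+\frac{1-\eta}\eta\langle p,x^+-\tilde x\rangle .$$

The difference $x^+-\tilde x$ is the average of $-\eta G^{-1}\xi$ over the dual segment joining the two points. Every point of that segment is within $\rho$-distance $\eta\sigma\le\frac1{16}$ of $\tilde x$. Also $\|p\|_{\tilde x,*}\le\sqrt s+s$ and $\|\xi\|_{\tilde x,*}\le\sigma$. By Lemma 5.1(i),
$$\frac{1-\eta}\eta\langle p,x^+-\tilde x\rangle\le\zeta+2\theta(\sqrt s+s)\le\zeta+\frac s{8\eta}+\eta\theta,$$
where $\zeta=-(1-\eta)\langle p,G(\tilde x)^{-1}\xi\rangle$ is centered and $|\zeta|\le\sigma(\sqrt s+s)$.

If $s>1$, then $|\zeta|\le s/(8\eta)$, and we set $\zeta'=0$. If $s\le1$, we set $\zeta'=\zeta$. In both cases $\zeta'$ is centered, $|\zeta'|\le2\sigma\sqrt s$, and
$$f(x^+)-f(x)\le-\frac s{4\eta}+2\eta\theta+\zeta' .$$
Add eight times this inequality to (5.6), and use $2s\le s/\eta$. This gives (5.4) with $Z_2=\eta(1-\lambda)\langle\xi,w-x\rangle+8\zeta'$. ∎

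### 5.3 Proof of Theorem 3.1

Let $K$ be one plus the constant in (5.3). Put $A=K/\sqrt\mu$ and $\mathcal U=\ell+A\Psi$. Lemma 5.3 gives
$$\mathcal U^+-\mathcal U\le-\frac{\eta\mu}8-\Big(\eta D+\frac s\eta\Big)+CA\eta\theta+Z_1+AZ_2 .$$
By Hoeffding's lemma,
$$\log\mathbb E\,e^{Z_1+AZ_2}\le CA^2\sigma^2(\eta^2D+s)=CA^2\theta\Big(\eta D+\frac s\eta\Big).$$
Since $\theta\le c\mu^{3/2}$, we have $A^2\theta\le cK^2$ and $A\theta\le cK\mu$. For sufficiently small $c$,
$$\mathbb E\,e^{\mathcal U^+}\le e^{-\eta\mu/16}e^{\mathcal U}.\tag{5.7}$$

We now remove the auxiliary variable. Define
$$\mathcal N(x,\delta)=e^{1/20}\inf_we^{\mathcal U(x,w,\delta)},\qquad\mathcal N(x,0)=0 .$$
This function is upper semicontinuous, and it is absolutely homogeneous of degree one in $\delta$. Taking the infimum over $w$ in (5.7) yields
$$\mathbb E\,\mathcal N(x^+,\delta^+)\le e^{-\eta\mu/16}\mathcal N(x,\delta).\tag{5.8}$$
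Moreover,
$$\|\delta\|_{x,*}\le\mathcal N(x,\delta)\le2\|\delta\|_{x,*}\,e^{9K(f(x)-f^*)/\mu}.\tag{5.9}$$
The lower bound follows from Lemma 5.2 and $\Psi\ge0$. The upper bound follows by taking $z=w=x$.

Let $V(x,x')$ be the infimum of $\int\mathcal N(x_\tau,\dot y_\tau)\,d\tau$ over piecewise $C^1$ paths from $x$ to $x'$. By (5.9), $V\ge\rho$. Taking the segment $[x,x']$ and using convexity of $f$ gives the upper bound in (i). Hence $V$ is a continuous metric with compact closed balls.

The operator $\hat T_k$ sends a path from $x$ to $x'$ to a path from $\hat T_kx$ to $\hat T_kx'$. Integrating (5.8) along the path proves (ii).

By (ii), $\mathfrak Q$ contracts $W_V$ on the distributions with finite first $V$-moment. This space is complete, because $(\mathcal X,V)$ is Polish [20, Theorem 6.18]. Banach's theorem gives $\vartheta$ and the estimate in (iii). Since $\delta_x\mathfrak Q^k$ converges weakly to $\vartheta$ for every $x$, there is no other invariant distribution.

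Undoing the normalization and dividing $V$ by $M$ completes the proof. ∎

## 6. Construction of Multiple Invariant Distributions

Both constructions use two equally likely losses $f_\pm$ whose steps preserve a hypersurface. We arrange for the hypersurface to repel on average. Each of its sides then carries an invariant distribution. All functions in this section are $C^\infty$.

### 6.1 A Repelling Hypersurface

Write $\varphi_\pm=\eta f_\pm$, $\Phi_\pm=\nabla^2\varphi_\pm$ and $T_\pm(y)=y-\nabla\varphi_\pm(x)$. Let $W$ be a function on $\mathcal Y$ with nonvanishing gradient, and put
$$\Sigma=\{W=0\},\qquad n=\nabla_yW(y),\qquad n_\pm=\nabla_yW(T_\pm y).$$
The gradient of $W$ with respect to $x$ is $Gn$. We write $\langle u,v\rangle_G=\langle u,G(x)v\rangle$.

Suppose that:

- $T_\pm$ map $\mathcal Y$ into itself, and $\eta\mu G\prec\Phi_\pm\prec\eta LG$.
- $\mathcal K\subset\mathcal Y$ is compact and convex, $W$ takes both signs on $\mathcal K$, and $T_\pm(\mathcal K)\subset\operatorname{int}\mathcal K$.
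- Near $\mathcal K$ we have $\langle n,n_\pm\rangle_G>0$ and $W\circ T_\pm=\Lambda_\pm W$, with $\Lambda_\pm$ smooth and positive.

Given smooth functions $q_\pm$ with values in $(0,1)$ near $\mathcal K$, define
$$\lambda_\pm=(1-q_\pm)\frac{\langle n_\pm,n_\pm\rangle_G}{\langle n,n_\pm\rangle_G},\qquad\Phi'_\pm=\Phi_\pm-\frac{\lambda_\pm-\Lambda_\pm}{\langle n,n_\pm\rangle_G}(Gn)(Gn)^\top .\tag{6.1}$$

**Lemma 6.1.** Assume in addition that:

(a) $\eta\mu G\prec\Phi'_\pm\prec\eta LG$ on $\Sigma\cap\mathcal K$.

(b) $\int\log(\lambda_+\lambda_-)\,d\pi>0$ for every invariant distribution $\pi$ carried by $\Sigma\cap\mathcal K$.

Then there are compactly supported perturbations of $\varphi_\pm$, arbitrarily small in $C^1$, that preserve the Hessian bounds and give the chain an invariant distribution on each of
$$\mathcal K\cap\{W>0\},\qquad\mathcal K\cap\Sigma,\qquad\mathcal K\cap\{W<0\}.$$

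**Proof.** We drop the index $\pm$. Choose a cutoff $\chi$ with values in $[0,1]$ that equals one near $\Sigma\cap\mathcal K$. Take its support so small that the strict inequalities in (a) hold there. Put $t=\chi(\lambda-\Lambda)/\langle n,n_\pm\rangle_G$.

For $\epsilon>0$, choose a compactly supported function $\psi$ with $\psi(r)=r^2/2$ near zero and $-\epsilon\le\psi''\le1$. For $\tau>0$, set
$$\tilde\varphi=\varphi-t\,\tau^2\psi(W/\tau).$$
With $\epsilon$ fixed and $\tau\to0$, the perturbation is supported where $W=O(\tau)$. There,
$$\nabla^2\tilde\varphi=\Phi+\chi\,\psi''(W/\tau)\,(\Phi'-\Phi)+O(\tau),$$
$$\tilde Ty=Ty+t\,\tau\psi'(W/\tau)\,Gn+O(W^2).$$
In particular, $\tilde T=T$ on $\Sigma$. On $\mathcal K$ we obtain $W\circ\tilde T=\tilde\Lambda W$, where $\tilde\Lambda$ is continuous, equals $\lambda$ on $\Sigma$, and satisfies
$$\tilde\Lambda=\Lambda+\chi\,\frac{\psi'(W/\tau)}{W/\tau}\,(\lambda-\Lambda)+O(\tau).$$
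Both $\psi''(r)$ and $\psi'(r)/r$ lie in $[-\epsilon,1]$. Choose $\epsilon$ small and then $\tau$ small. The Hessian bounds then persist, $\tilde\Lambda>0$ on $\mathcal K$, and $\tilde T$ maps both $\mathcal K$ and $\mathcal Y$ into themselves. So the sign of $W$ is conserved on $\mathcal K$.

The compact invariant set $\Sigma\cap\mathcal K$ carries an invariant distribution. Next, start the perturbed chain at $y_0\in\mathcal K$ with $W(y_0)>0$. Let $\pi$ be a weak limit point of the Cesàro averages of its laws. It is invariant because the maps are continuous. Along the corresponding subsequence,
$$\frac12\int\log(\tilde\Lambda_+\tilde\Lambda_-)\,d\pi=\lim_k\frac{\mathbb E\log W(y_k)-\log W(y_0)}k\le0,$$
since $W$ is bounded on $\mathcal K$. By (b), $\pi$ is not carried by $\Sigma$. Its normalized restriction to $\{W>0\}$ is therefore invariant. The same argument applies to $-W$. ∎

We use the following two observations to apply the lemma.

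**Checking (a).** Differentiating $W\circ T_\pm=\Lambda_\pm W$ on $\Sigma$ gives $\Phi_\pm n_\pm=G(n_\pm-\Lambda_\pm n)$. Hence $\Phi'_\pm n_\pm=G(n_\pm-\lambda_\pm n)$. Let $\Theta$ be the $G$-angle between $n$ and $n_\pm$. In a $G$-orthonormal basis whose first vector is parallel to $n_\pm$,
$$\Phi'_\pm=\begin{pmatrix}q_\pm&e^\top\\ e&B\end{pmatrix},\qquad|e|=(1-q_\pm)\tan\Theta .\tag{6.2}$$
In our applications $n_\pm$ is close to $n$ and $\lambda_\pm-\Lambda_\pm$ is bounded. Then $B$ differs from the corresponding block of $\Phi_\pm$ by $O(\Theta^2)$.

**Making $\Sigma$ invariant.** Let $T^0$ be the step associated with $\varphi^0$. Suppose that, for some constant $\Lambda_0$, a smooth function $\beta$ solves
$$W\big(T^0y-\beta(y)Gn\big)=\Lambda_0W(y).\tag{6.3}$$
The step $T$ associated with $\varphi^0+\beta W$ equals $T^0y-\beta Gn$ on $\Sigma$. It therefore maps $\Sigma$ into $\Sigma$, and the quotient $(W\circ T)/W$ is smooth.

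### 6.2 Proof of Theorem 3.3

(i) If $d=1$ or $G$ is constant, all the Jacobians (2.2) contract one fixed norm by the factor $1-\eta\mu$. Since $\mathcal Y$ is convex, so do the steps. Uniqueness follows.

(ii) Let $d\ge2$ and $\nabla^3h(x_0)\ne0$. Make an affine change of variables and add a linear function to $h$, so that $\nabla h(x_0)=0$ and $G(x_0)=I$. The cubic form $\nabla^3h(x_0)[v,v,v]$ is odd and nonzero, so it is not constant on the unit sphere. Since the sphere is connected, we can choose orthonormal coordinates with $\nabla^3h(x_0)[e_1,e_2,e_2]>0$.

Let $g(s)$ be the value of $G_{12}/G_{11}$ at the dual point $se_2$. Then $g'(0)>0$. Fix $r$ so small that $[-3r,3r]^d\subset\mathcal Y$ and $g'\ge c_1>0$ on $[-3r,3r]$. Put $b=\eta L/2$ and
$$\varphi^0_\pm=b\,(h\mp rx_2),\qquad W(y)=y_1-\tfrac\varepsilon2y_2^2,\qquad\mathcal K=[-2r,2r]^d .$$
Then $T^0_\pm y=(1-b)y\pm bre_2$ maps $\mathcal K$ into its interior. In the rest of this proof, $O(\cdot)$ refers to $\varepsilon\to0$ with $h,r,b$ fixed.

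For $\varepsilon=0$, equation (6.3) with $\Lambda_0=1-b$ has the solution $\beta=0$. The derivative of its left side in $\beta$ is $-G_{11}\ne0$. The implicit function theorem gives solutions $\beta_\pm$ on a fixed neighborhood of $\mathcal K$ that are $O(\varepsilon)$ in $C^2$.

Add $\beta_\pm W$ to $\varphi^0_\pm$, after multiplying by a fixed cutoff equal to one near $\mathcal K$. The resulting functions satisfy
$$\Phi_\pm=bG+O(\varepsilon),\qquad T_\pm=T^0_\pm+O(\varepsilon),\qquad\Lambda_\pm=1-b+O(\varepsilon).$$
Take $q_\pm=\varepsilon^{3/2}$ and $\eta\mu=\varepsilon^{3/2}/2$. In (6.2) we have $e=O(\varepsilon)$ and $B=bI+O(\varepsilon)$. Since $\varepsilon^2=o(\varepsilon^{3/2})$, a Schur complement gives (a) for small $\varepsilon$.

For (b), write $s=y_2$ and $s^\pm=(T_\pm y)_2$. Since $n_\pm-n=-\varepsilon(s^\pm-s)e_2$,
$$\log\lambda_\pm=-\varepsilon(s^\pm-s)\,G_{12}/G_{11}+O(\varepsilon^{3/2}).$$
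For $j\ne2$ we have $|(T_\pm y)_j|\le(1-b)|y_j|+O(\varepsilon)$. So $y_j=O(\varepsilon)$ on the support of any invariant distribution $\pi$ in $\mathcal K$. On that support, $G_{12}/G_{11}=g(s)+O(\varepsilon)$.

Let $\Gamma$ be an antiderivative of $g$. Strong convexity of $\Gamma$ gives
$$-(s^\pm-s)g(s)\ge\tfrac{c_1}2(s^\pm-s)^2-\big(\Gamma(s^\pm)-\Gamma(s)\big).$$
The last difference has mean zero in stationarity. The average of $(s^\pm-s)^2$ over the two signs is at least $b^2r^2-O(\varepsilon)$. Hence
$$\int\log(\lambda_+\lambda_-)\,d\pi\ge c_1b^2r^2\varepsilon-O(\varepsilon^{3/2})>0$$
for small $\varepsilon$, uniformly in $\pi$. Lemma 6.1 applies. Since $r$ can be arbitrarily small, the proof is complete. ∎

### 6.3 Proof of Theorem 3.2

By the normalization of Section 5, we may assume
$$M=L=1,\qquad\eta\le1,\qquad\mu\le1/C,\qquad\eta\sigma^2\ge C\mu^{3/2}.$$
We choose absolute constants $\varepsilon,\gamma,K$ in this order, and choose the constant $C$ of the theorem last. Put $\omega=\sqrt{K\mu}$ and $k=\eta\omega$. By the final choice of $C$, both $\omega$ and $\mu/\omega$ are as small as we need, and $9\omega^3\le\eta\sigma^2$.

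Write $x=(z,u)\in\mathbb R^2\times\mathbb R^2$ and $z=\omega(a,b)$. The noise will act on $a$. The coordinate $b$ will follow smoothly and rotate the normal of $\Sigma$ in the $u$-plane.

**Step 1: The driving chain.** Let
$$U(a,b)=\tfrac12(a^2+b^2)-\tfrac1{10}\tanh a\,\sin b,\qquad v=-\partial_bU=\tfrac1{10}\tanh a\,\cos b-b .$$
Then $\frac12I\preceq\nabla^2U\preceq\frac32I$. Consider the chain
$$a^+=a-k\,\partial_aU\pm\sqrt k,\qquad b^+=b+kv .\tag{6.4}$$
It maps the box $\mathcal B=\{|a|\le1+k^{-1/2},\ |b|\le1\}$ into its interior. We claim that, for an absolute constant $c_0>0$, every invariant distribution on $\mathcal B$ satisfies
$$\mathbb E\,v^2\ge c_0 .\tag{6.5}$$

Convexity of the square gives $\mathbb E(a^+)^2\le(1-k)\mathbb Ea^2+1.01k$. So in stationarity $\mathbb Ea^2\le2$ and $\mathbb P(|a|\le2)\ge\frac12$. When $|a|\le2$, the two possible values of $v^+=v(a^+,b^+)$ differ by at least $c\sqrt k$. Also, $v$ has bounded first and second derivatives, so
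$$|\mathbb E[v^+-v\mid a,b]|\le Ck(1+|a|).$$
Stationarity of $v^2$ now gives
$$ck\le\mathbb E(v^+-v)^2=-2\,\mathbb E[v(v^+-v)]\le Ck\sqrt{\mathbb Ev^2}.$$
This proves (6.5).

**Step 2: The mirror map.** For $\gamma\in(0,1]$, define
$$\mathbf n(b)=(\cos\gamma b,\sin\gamma b),\qquad\mathbf m(b)=(-\sin\gamma b,\cos\gamma b).$$
Let $\chi$ be a fixed compactly supported cutoff equal to one on $[-2,2]$. Put
$$h(x)=\tfrac12|x|^2+\varepsilon\omega^3\,\mathsf h(x/\omega),$$
$$\mathsf h(a,b,u)=\chi(b)\,\chi(|u|)\,v(a,b)\,\langle\mathbf n(b),u\rangle\langle\mathbf m(b),u\rangle .$$
The derivatives of $\mathsf h$ up to order three are bounded uniformly in $\gamma$. Hence $G=I+O(\varepsilon\omega)$ and $\nabla^3h=O(\varepsilon)$. Fix $\varepsilon$ so small that Assumptions 2.2(i) and (ii) hold with $\|\cdot\|=|\cdot|/2$ and $M=1$.

We call $\{u=0\}$ the *base*. On the base, $\nabla h$ is the identity. At points of the base with $|b|\le2$,
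$$G=\operatorname{diag}\big(I,\ I+g(\mathbf n\mathbf m^\top+\mathbf m\mathbf n^\top)\big),\qquad g=\varepsilon\omega v .\tag{6.6}$$

**Step 3: The losses and the hypersurface.** Start from
$$f^0_\pm(x)=\omega^3U(z/\omega)+\tfrac14|u|^2\mp\sqrt{\omega^3/\eta}\;z_1 .$$
Their Hessians lie strictly between $\mu G$ and $G$. Their steps preserve the base and act on it by (6.4). Writing $y=(y_z,y_u)$ with $y_z=(y_1,y_2)$, define
$$W(y)=\langle\mathbf n(y_2/\omega),y_u\rangle .$$
On the base, $n=(0,\mathbf n)$ and
$$n_\pm=(0,\ \mathbf n\cos\Delta+\mathbf m\sin\Delta),\qquad\Delta=\gamma\eta\omega v .\tag{6.7}$$

Consider (6.3) with $\Lambda_0=1-\eta/2$. On the base it has the solution $\beta=0$. The derivative of its left side in $\beta$ is $-\langle n,n_\pm\rangle_G$, which is close to $-1$. We therefore obtain smooth solutions $\beta_\pm$ near $\omega\mathcal B\times\{0\}$ that vanish on the base.

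On the base, the $y_u$-gradient of $W\circ T^0_\pm-\Lambda_0W$ is the $u$-component of
$$(1-\eta/2)(n_\pm-n)+(\eta/2)(I-G^{-1})n_\pm=O(\eta\omega).$$
So $\beta_\pm W$ is a quadratic form in $u$ with $z$-dependent coefficients of size $O(\eta\omega)$, plus a remainder that vanishes to third order at $u=0$.

Multiply $\beta_\pm W$ by $\chi(|u|/\tau)$ and by a fixed cutoff in $z$ equal to one near $\omega\mathcal B$. Add the result to $\eta f^0_\pm$, and call the sum $\varphi_\pm$. Let $\tau\to0$ with all other parameters fixed. The added gradient tends to zero. The added Hessian is $O(\eta\omega)+o(1)$ in the $uu$-block and $o(1)$ in the other blocks. For small $\tau$, therefore, $\eta\mu G\prec\Phi_\pm\prec\eta G$ everywhere. On the base,
$$\Phi_\pm=\eta\operatorname{diag}\big(\omega\nabla^2U,\ \tfrac12I+O(\omega)\big),\qquad\Lambda_\pm=1-\eta/2+O(\eta\omega).\tag{6.8}$$

Let $\mathcal K=\{y:y_z\in\omega\mathcal B,\ |y_u|\le\tau'\}$. For small $\tau'$, the steps map $\mathcal K$ into its interior and satisfy $|(T_\pm y)_u|\le(1-\eta/4)|y_u|$ there. Every invariant distribution in $\mathcal K$ is thus carried by the base, and is invariant for (6.4).

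**Step 4: Repulsion.** Take
$$q_\pm=\eta\big(2\mu+32\gamma^2\omega^2v^2\big).$$
On the base, $\Phi'_\pm$ is block diagonal, and its $z$-block is the one in (6.8). We have $\tan\Theta\le2|\Delta|$. By (6.2), in a $G$-orthonormal basis the $u$-block is
$$\begin{pmatrix}2\eta\mu+32\Delta^2/\eta&e\\ e&\eta\big(\frac12+O(\omega)\big)\end{pmatrix},\qquad|e|\le2|\Delta| .$$
Its eigenvalues lie strictly between $\eta\mu$ and $\eta$. After decreasing $\tau'$, condition (a) holds on $\Sigma\cap\mathcal K$ by continuity.

By (6.1), (6.6) and (6.7), on the base,
$$\log\lambda_\pm=\log(1-q_\pm)+\log\frac{1+g\sin2\Delta}{\cos\Delta+g\sin\Delta}\ge-2q_\pm+g\Delta-C\Delta^2 .$$
Hence, for an absolute constant $C_2\ge1$,
$$\log\lambda_\pm\ge\eta\omega^2v^2(\varepsilon\gamma-C_2\gamma^2)-4\eta\mu .$$
Choose $\gamma=\varepsilon/(2C_2)$. By (6.5), every invariant distribution $\pi$ in $\mathcal K$ satisfies
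$$\int\log\lambda_\pm\,d\pi\ge\eta\mu\big(\tfrac12c_0\varepsilon\gamma K-4\big).$$
This is positive once $K$ is large enough, which is condition (b).

Lemma 6.1 now gives three invariant distributions. All the perturbations can be made arbitrarily small in $C^1$. The final losses thus satisfy
$$\|\nabla f_\pm-\nabla f\|_*\le3\sqrt{\omega^3/\eta}\le\sigma,$$
which is Assumption 2.2(iii). ∎

## 7. Discussions and Open Problems

For Euclidean SGD on strongly convex losses, the noise sets the spread of the invariant distribution but has no bearing on its uniqueness. For mirror descent the two are linked. When $L/\mu$ is large, the stepsizes up to $1/(2L)$ that guarantee uniqueness for the whole class form a range of order $\min\{1/L,\eta_\star\}$. Within that range, the framework of [1] applies with a genuine metric. A time-varying norm is used to construct this metric but does not appear in the final statement.

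The threshold is sharp as a worst case over the class, and only up to absolute constants. An individual problem may remain ergodic at larger stepsizes. Three questions remain.

**Open Problem 1.** Find the critical stepsize for the entropy. A natural guess is $\eta_\star$ with $M^2$ replaced by the reciprocal of the smallest coordinate of the minimizer.

**Open Problem 2.** Decide whether the uniform noise bound can be replaced by a moment bound at the minimizer without changing the exponent $3/2$.

**Open Problem 3.** The losses in Section 6 are built for the purpose. Determine whether multiple invariant distributions also occur for standard families, such as Poisson or portfolio losses.
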